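# The Optimal Privacy Budget Is the Growth Rate of Robust Text Encodings against Sparse Word Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric differential privacy (DP) has been proposed as a source of perturbed texts for robust training. We show that it solves a robustness problem whose statement involves neither privacy nor randomness. An encoder rewrites each text of length $\ell$, with distortion at most $D+o(1)$ per word, before a classifier reads it. To guarantee robustness at a text for an arbitrary classifier, training must cover every encoding that a substitution attack of radius $r$ can reach.

Fix any finite vocabulary, metric and bounded distortion measure, and let $\log\ell\ll r\ll\ell$. We prove that the best encoder needs $\exp((\epsilon^*+o(1))r)$ copies in the worst case. Here $\epsilon^*$, assumed finite, is the least metric-DP budget with which a *single word* can be released at expected distortion $D$. The bounds have finite-length forms that depend only logarithmically on the vocabulary size in the exponent.

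Two further exact laws hold for fixed vocabularies. If $\epsilon>\epsilon^*>0$, the least worst-case expected number of distinct outputs in $t$ runs of an accurate $\epsilon$-private text mechanism is $t^{\epsilon^*/\epsilon+o(1)}$, for $\log\ell\ll\log t\ll\ell$. If the encoder may randomize and take a majority vote, the exponent $\epsilon^*$ is replaced by its Kullback–Leibler analogue. The constructions are not efficient in general.

## 1 Introduction

Text classifiers can be fooled by replacing a few words with similar ones (Alzantot et al., 2018). One defense adds perturbed copies of each example to the training set. Another optimizes a certified bound on the worst-case loss (Jia et al., 2019).

Xu et al. (2020) proposed drawing the copies from a metric-DP mechanism, and reported that the resulting models often outperform certified training against their attack. They designed a Gumbel-based mechanism to reduce $S_w$, the number of distinct substitutes seen over repeated runs. Their work leaves two basic questions. Is metric DP the right source of perturbations, or only a convenient one? And how small can the range of substitutes be at a given privacy level?

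We answer both questions for defenses that preprocess the text and assume nothing about the classifier. Augmentation alone cannot give a guarantee in this setting, because a model may fit the copies and fail everywhere else. A guarantee becomes possible when the text first passes through an encoder, since it is then enough to fit the encodings that an attacker can reach. The problem is to keep their number small while keeping each encoding close to its text.

Let $\epsilon^*$ be the optimal single-word budget at the allowed distortion, and assume it is finite. For a fixed finite vocabulary, our contributions are these.

- **Privacy is the growth rate of augmentation.** Against attacks of radius $r$ with $\log\ell\ll r\ll\ell$, the optimal number of copies is $\exp((\epsilon^*+o(1))r)$. It is attained by freezing the Gumbel noise of an optimal private mechanism. Conversely, a better encoder would yield a better private mechanism (Theorem 1).
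- **The range of substitutes obeys a power law.** At budget $\epsilon>\epsilon^*>0$, the optimal text-level version of $S_w$ over $t$ runs is $t^{\epsilon^*/\epsilon+o(1)}$ when $\log\ell\ll\log t\ll\ell$ (Theorem 2).
- **Voting changes the divergence.** For randomized preprocessing followed by a majority vote, in the same range of $r$, the exponent is the optimal single-word budget for Kullback–Leibler (KL) privacy (Theorem 3).

## 2 Related Work

**Privacy Preservation.** Metric DP was introduced by Chatzikokolakis et al. (2013) and Andrés et al. (2013). Feyisetan et al. (2020) applied it to words and defined $S_w$, along with the probability $N_w$ that a word is unchanged. Optimal single-word mechanisms can be found by linear programming (Bordenabe et al., 2014).

Pure privacy has earlier combinatorial descriptions. Beimel et al. (2013) characterize private learning through small random sets of hypotheses. Boedihardjo et al. (2024) bound metric-DP accuracy by the growth of packing numbers. Their bounds match up to constant factors in budget and accuracy when the loss is an ultrametric, or is the privacy metric of a connected space. Our reductions share this outline, but identify the exact budget for an arbitrary per-word loss.

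**Adversarial Attacks and Training.** The encoder model is that of Jones et al. (2020), who study the conflict between stability and fidelity for token-level encodings. Randomized smoothing replaces the encoder with a vote (Cohen et al., 2019; Ye et al., 2020). Levine and Feizi (2021) give a deterministic version for $\ell_1$ attacks.

**Rounding and Small Output Ranges.** An encoder with few reachable outputs is a secluded partition. Vander Woude et al. (2023) prove volumetric lower bounds for such partitions of $\mathbb R^n$. Canonne et al. (2025) relate them to the randomness needed for private counting. Ghentiyala (2025) and Ghentiyala et al. (2026) develop that subject for counting and linear queries. Zamani et al. (2026) study small supports under approximate local privacy.

For a binary alphabet with Hamming distortion, the asymptotic lower bound in Theorem 1 follows from Harper's inequality (1966). Ahlswede and Zhang (1999) treat isoperimetry in general product spaces at linear radius. We know of no earlier identification of the exact growth rate with the optimal privacy budget for general vocabularies.

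**Connections between Privacy and Robustness.** Lecuyer et al. (2019) derive robustness certificates from DP. Theorem 1 supplies a converse with no loss in the exponent.

Several of our tools are borrowed. Sharing Gumbel variables across inputs is the discrete Poisson functional representation (Li and El Gamal, 2018), and fixing random coins by a union bound follows Newman (1991). Power-law weights on Poisson points come from Liu et al. (2024), who use exponent $\alpha$ to compress a mechanism at budget $2\alpha\epsilon$. We alter their weights to bound the output range at budget $\alpha\epsilon$. The converses use change of measure (see Tyagi and Watanabe, 2020) and differentiation of a norm along a Markov semigroup (Gross, 1975).

## 3 Technical Preliminaries

**Words and Texts.** Let $(\mathcal W,d)$ be a finite metric space with at least two words. Its smallest nonzero distance is $\Delta_0$ and its diameter is $\Delta$. Let $\mathcal V$ be a finite output vocabulary and $c:\mathcal W\times\mathcal V\to[0,1]$ any distortion measure. For $x,x'\in\mathcal W^\ell$ and $y\in\mathcal V^\ell$, put

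$$d(x,x')=\sum_{i}d(x_i,x_i'),\qquad c(x,y)=\frac1\ell\sum_i c(x_i,y_i).$$

An attack of radius $r$ on $x$ chooses a text in $B(x,r)=\{x':d(x,x')\le r\}$. Logarithms are natural, and $a\ll b$ means $a/b\to0$ as $\ell\to\infty$.

**Metric Differential Privacy.** A mechanism $M$ on a metric space is *$\epsilon$-private* if $M(y|x)\le e^{\epsilon d(x,x')}M(y|x')$ for all $x,x',y$. We discard outputs of probability zero. When all distances between words equal one, this is ordinary local DP for a word, and $r$ counts substituted words.

**Optimal Word Budgets.** A word mechanism from $\mathcal W$ to $\mathcal V$ has *distortion at most $D$* if $\sum_vM(v|w)c(w,v)\le D$ for every $w$.

**Definition 1.** Among word mechanisms of distortion at most $D$:

- $\epsilon^*(D)$ is the least $\epsilon\ge0$ for which one is $\epsilon$-private;
- $\kappa^*(D)$ is the least $\kappa\ge0$ for which one satisfies $\mathrm{KL}(M(\cdot|w)\,\|\,M(\cdot|w'))\le\kappa\, d(w,w')$ for all $w,w'$.

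Either value is $\infty$ if no such mechanism exists.

Clearly $\kappa^*\le\epsilon^*$. By compactness, finite values are attained, and

$$D_n\to D\quad\Longrightarrow\quad\liminf_n\epsilon^*(D_n)\ge\epsilon^*(D).\tag{1}$$

Both values are finite if $D>\max_w\min_vc(w,v)$. For example, take two words at distance one, Hamming distortion and $0<D<1/2$. Then $\epsilon^*=\log\frac{1-D}{D}$ and $\kappa^*=(1-2D)\epsilon^*$.

**Substitution Range.** The largest expected number of distinct outputs in $t$ independent runs on one input is

$$S_M(t)=\max_x\sum_y\bigl(1-(1-M(y|x))^t\bigr).$$

**Concentration.** Let $U$ be a sum of independent Bernoulli variables, or the sum of a $[0,1]$-valued function over a Poisson process, with mean $\mu$. Chernoff's method gives

$$\Pr[U\ge2\mu+u]\le e^{-u},\qquad \Pr[U\ge2\mu]\le e^{-\mu/3}.\tag{2}$$

For a Poisson process of intensity $\nu$, an integrable $\varphi$ with $|\varphi|\le a$ and $\int\varphi^2d\nu\le v$ satisfies Bernstein's inequality (see Reynaud-Bouret, 2003):

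$$\Pr\Bigl[\Bigl|\sum\varphi-\int\varphi\,d\nu\Bigr|\ge u\Bigr]\le2\exp\Bigl(-\frac{u^2}{2v+2au/3}\Bigr).\tag{3}$$

## 4 Overview of our Approach

**Learning with Encoded Examples.** An *encoder of distortion at most $D$* is a map $E:\mathcal W^\ell\to\mathcal V^\ell$ with $c(x,E(x))\le D$ for all $x$. The deployed model is $f\circ E$, where $f$ is a base classifier.

Suppose we train $f$ on a list $L(x)$ of texts, all carrying the label of $x$. Every $f$ that fits the list makes $f\circ E$ correct throughout $B(x,r)$ if and only if $L(x)\supseteq E(B(x,r))$. The number of copies needed is therefore

$$K_E(r)=\max_x|E(B(x,r))|.$$

The same number of evaluations of $f$ decides robustness exactly at a test text.

**Learning with a Vote.** A *voting scheme* of distortion $D$, radius $r$ and size $K$ consists of a mechanism $Q$ and lists $L(x)$ with at most $K$ elements. Every possible output $y$ of $Q$ on $x$ must satisfy $c(x,y)\le D$, and

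$$Q(L(x)\mid x')>1/2\qquad\text{for all }x'\in B(x,r).$$

This is the condition for every $f$ that fits $L(x)$ to win a strict majority under every attack.

**From Encoders to Private Words.** Given an encoder, we weight each output by $e^{-\rho\delta}$, where $\delta$ is the size of the smallest attack that reaches it. If $\rho$ slightly exceeds $r^{-1}\log K_E(r)$, these weights can be cut off at radius $r$. Normalizing them in the usual way would double the privacy loss.

To avoid this factor of two, we place a single word in a random context and average the weights *before* normalizing. The total weight lies between $1$ and $e^{o(\ell)}$. It therefore cannot grow by a constant factor per word as the context distribution moves in any fixed direction. A minimax argument then gives a mixture of contexts in which all words have nearly the same total weight, so normalization is almost free.

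## 5 Frozen Gumbel Mechanisms

Both constructions start from an $\epsilon$-private mechanism $M$ with finitely many outputs on an $N$-point metric space. Each input $x$ has a set $A_x$ of acceptable outputs. The noise in Step 1 of each algorithm is drawn once and then made public.

> **Algorithm 1: Frozen Gumbel encoder**
>
> 1. For each output $y$, draw an independent $T_y\sim\mathrm{Exp}(1)$. Thus $-\log T_y$ is standard Gumbel.
> 2. On input $x$, return $E(x)=\arg\min_{y\in A_x}T_y/M(y|x)$.

**Lemma 1.** *Suppose $M(A_x|x)\ge p>0$ for all $x$, and let $\lambda=\log(4N)/p$.*

*(a) With probability at least $1/2$, $K_E(r)\le8\lambda e^{\epsilon r}$ for all $r\ge0$.*

*(b) Given $r\ge 0$ and an integer $t\ge\lambda e^{\epsilon r}$, with probability at least $1/2$ we have $K_E(r)\le2S_M(t)+\log(4N)$.*

Part (b) gives a reason to minimize the substitution range: it bounds the number of copies that certified augmentation needs.

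The encoder is deterministic and so is not private. The second construction restores privacy with a power-law tail. For $\alpha>1$, put

$$g(s)=\min(1,s^{-\alpha}),\qquad h(s)=(1-s)_+,\qquad Z=\int_0^\infty g=\frac{\alpha}{\alpha-1}.$$

> **Algorithm 2: Frozen power-law mechanism**
>
> 1. For each output $y$, draw a Poisson process of rate $m$ on $(0,\infty)$.
> 2. On input $x$, give each point $(y,T)$ the score $s_x=T/M(y|x)$.
> 3. Choose $\theta_x$ so that the weights $g(s_x)+\theta_xh(s_x)$ sum to $mZ$.
> 4. Sample a point in proportion to its weight and return its label $y$.

Step 3 changes only the weights on the flat part of $g$, where some of the privacy budget is unused.

**Lemma 2.** *Let $\epsilon>0$, $\alpha>1$ and $0<\eta\le1$. For some $m=O(\alpha^2\eta^{-2}\log(2N))$, with probability at least $1/2$ over Step 1, Algorithm 2 defines an $\alpha\epsilon$-private mechanism $Q$ such that*

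$$|Q(A_x|x)-M(A_x|x)|\le\eta\ \text{ for all }x,\qquad S_Q(t)\le12\,m^{1-1/\alpha}\,t^{1/\alpha}\ \text{ for all }t.$$

For single words, the choice $A_w=\{w\}$ bounds $S_w$ while preserving every $N_w$ to within $\eta$.

## 6 Theoretical Results

We address three questions. Proofs are in the appendices.

- **Q1.** How many copies does the best encoder need?
- **Q2.** How small can the substitution range of a private mechanism be?
- **Q3.** How many copies does a majority vote save?

In asymptotic statements, $\mathcal W,\mathcal V,d,c,D$ are fixed, and $D_\ell$ is any sequence with $D+\ell^{-1/2}\le D_\ell\to D$.

### 6.1 Cost of Certified Augmentation (Q1)

**Theorem 1.** *Assume $\epsilon^*(D)<\infty$.*

*(a) For every $\ell$, some encoder of distortion at most $D+\ell^{-1/2}$ satisfies*

$$K_E(r)\le32\,\ell\log|\mathcal W|\cdot e^{\epsilon^*(D)\,r}\qquad\text{for all }r\ge0.$$

*(b) Let $E$ be any encoder of distortion at most $D_1$, and let $r>0$. Put $K=K_E(r)$ and $\gamma=\sqrt{2\log(2K)/\ell}$. If $\gamma\le1/4$, then*

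$$\frac{\log(K|\mathcal V|\ell)}{r}\ \ge\ \epsilon^*\Bigl(D_1+\frac{r}{\Delta_0\ell}+4\gamma\Bigr)-\frac{3\gamma}{\Delta_0}.$$

*(c) If $\log\ell\ll r\ll\ell$, then, minimizing over encoders of distortion at most $D_\ell$,*

$$\frac1r\log\min_EK_E(r)\ \longrightarrow\ \epsilon^*(D).$$

Words must be encoded jointly to reach this rate. Applying a nonconstant word map at every position gives $K_E(r)\ge\binom{\ell}{\lfloor r/\Delta\rfloor}$, so $r^{-1}\log K_E(r)\to\infty$ in the range of (c).

For larger attacks, short blocks suffice. Let $b\ge2$ divide $\ell$. A single lookup table with $|\mathcal W|^b$ entries, applied block by block, achieves distortion $D+b^{-1/2}$ and

$$\log K_E(r)\le\epsilon^*(D)\,r+O\bigl(\ell\,b^{-1}\log b\bigr).\tag{4}$$

### 6.2 Substitution Range (Q2)

**Theorem 2.** *Fix $\epsilon$ with $0<\epsilon^*(D)<\epsilon<\infty$, and put $\beta=\epsilon^*(D)/\epsilon$.*

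*(a) For every $\ell$ and $\eta\in(0,1)$, there is an $\epsilon$-private text mechanism $Q$ with the following properties. On each input, its distortion is at most $D+(\eta\ell)^{-1/2}$ with probability at least $1-\eta$. For all $t$,*

$$S_Q(t)\le C_{\beta,\eta}\,(\ell\log|\mathcal W|)^{1-\beta}\,t^\beta.$$

*(b) Fix $p>0$. Consider any $\epsilon$-private text mechanisms $Q$ whose distortion, on each input, is at most $D_\ell$ with probability at least $p$. If $\log\ell\ll\log t\ll\ell$, then*

$$S_Q(t)\ge t^{\beta-o(1)}.$$

Thus twice the minimal budget reduces the range to $t^{1/2+o(1)}$, and no further. In contrast, a fixed private word mechanism with at least two outputs, applied independently at each position, gives every text probability $e^{-\Omega(\ell)}$. Its range is $(1-o(1))t$ in this regime.

### 6.3 Robustness by Majority Vote (Q3)

**Theorem 3.** *Assume $\epsilon^*(D)<\infty$. Let $K^{\rm vote}$ be the least size of a voting scheme of distortion $D_\ell$ and radius $r$. If $\log\ell\ll r\ll\ell$, then*

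$$\frac1r\log K^{\rm vote}\ \longrightarrow\ \kappa^*(D).$$

*The limit is attained by a vote among $O(\ell\log|\mathcal W|)$ deterministic encoders.*

In the binary example, voting multiplies the exponent by exactly $1-2D$.

## 7 Discussion and Conclusion

For long texts over a fixed vocabulary and attacks with $\log\ell\ll r\ll\ell$, designing a robust encoder and designing a private word mechanism have the same optimum. In this setting, metric DP is an optimal source of augmentation, to first order in the exponent. With a majority vote, KL privacy takes its place.

The lower bounds concern guarantees that hold for every classifier fitting the copies. They do not restrict methods such as interval bound propagation, which use the structure of the model, and they say nothing about generalization to unseen texts. Apart from the block encoder, our constructions take time exponential in $\ell$. We do not determine the exact rate for $r=O(\log\ell)$ or $r=\Theta(\ell)$, and we do not treat insertions or deletions.

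## Appendix A: Encoders from Private Mechanisms

**Proof of Lemma 1.** Define

$$L(x,t)=\{y:T_y\le tM(y|x)\}.$$

The minimum in Algorithm 1 is exponential with rate $M(A_x|x)\ge p$. So with probability at least $3/4$, it is at most $\lambda$ at every input. On this event, if $x'\in B(x,r)$ and $y=E(x')$, then

$$T_y\le\lambda M(y|x')\le\lambda e^{\epsilon r}M(y|x).$$

Hence $E(B(x,r))\subseteq L(x,\lambda e^{\epsilon r})$ for all $x$ and $r$.

The size of $L(x,t)$ is a sum of independent Bernoulli variables with mean $\sum_y(1-e^{-tM(y|x)})$. This mean is at most $t$. For integer $t$ it is also at most $S_M(t)$. Part (b) follows from (2) with $u=\log(4N)$ and a union bound over $x$.

For (a), apply (2) with $t=2^j\lambda$ and $u=2t$, for each $j\ge0$. Outside an event of probability at most $N\sum_j(4N)^{-2^{j+1}}\le1/8$, we have $|L(x,2^j\lambda)|\le4\cdot2^j\lambda$ for all $x$ and $j$. Choose $j$ with $e^{\epsilon r}\le2^j<2e^{\epsilon r}$. ∎

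**Proof of Theorem 1(a).** Apply a word mechanism attaining $\epsilon^*(D)$ independently at each position. The resulting mechanism $M$ is $\epsilon^*(D)$-private on $\mathcal W^\ell$. Its distortion has mean at most $D$ and variance at most $1/(4\ell)$. By Chebyshev's inequality, the set

$$A_x=\{y:c(x,y)\le D+\ell^{-1/2}\}\tag{5}$$

has probability at least $3/4$. Apply Lemma 1(a), noting that $\lambda=\frac43\log(4|\mathcal W|^\ell)\le4\ell\log|\mathcal W|$. ∎

**Proof of (4).** We may assume $r\le\Delta\ell$. Apply Theorem 1(a) to each of the $k=\ell/b$ blocks. Round the attack distance in each block up to an integer. These integers sum to at most $r+k$, so there are at most $\binom{\lfloor r\rfloor+2k}{k}\le(e(2+\Delta b))^k$ choices for them. Each choice reaches at most $(32b\log|\mathcal W|)^ke^{\epsilon^*(D)(r+k)}$ encodings. Multiplying the two bounds gives (4). ∎

## Appendix B: Private Mechanisms from Encoders

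**Lemma 3 (word extraction).** *Let $\rho\ge0$. Suppose the nonnegative numbers $f_i(v|x)$, for $1\le i\le\ell$, $v\in\mathcal V$ and $x\in\mathcal W^\ell$, satisfy:*

1. *$f_i(v|x)\le e^{\rho d(x,x')}f_i(v|x')$ for all $i,v,x,x'$;*
2. *$z(x)=\sum_vf_i(v|x)$ is independent of $i$ and lies in $[1,R]$;*
3. *$\frac1\ell\sum_{i,v}f_i(v|x)c(x_i,v)\le D'z(x)$ for all $x$.*

*If $\gamma=\sqrt{2\log R/\ell}$ lies in $(0,1/4]$, then $\epsilon^*(D'+3\gamma)\le\rho+3\gamma/\Delta_0$.*

**Proof.** We may assume $D'<1$, since otherwise a constant mechanism suffices. Let $\mathcal K$ be the compact convex set of matrices $k$ with entries in $[0,R]$ that satisfy $k(v|w)\le e^{\rho d(w,w')}k(v|w')$ for all $v,w,w'$. Write

$$a_k(w)=\sum_vk(v|w),\qquad b_k(w)=\sum_vk(v|w)c(w,v).$$

*Step 1: one direction at a time.* Fix a distribution $\pi$ on $\mathcal W$ and a vector $\sigma\in\mathbb R^{\mathcal W}$ with $\|\sigma\|_1\le1$. We find $k\in\mathcal K$ with

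$$\langle\sigma,a_k-\mathbf 1\rangle\le\gamma,\qquad\langle\pi,b_k\rangle\le(1+\gamma)D'.\tag{6}$$

Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma$. For $0\le s\le\gamma$, define the distribution

$$\pi_s=\frac{\pi+s\sigma^++(\gamma-s)\sigma^-}{n_s},$$

where the normalizer $n_s$ lies in $[1,1+\gamma]$. Let $X\sim\pi_s^{\otimes\ell}$, and let $I$ be an independent uniform position. Write $X^{I\leftarrow w}$ for $X$ with its $I$th word replaced by $w$. Put

$$Z(s)=\mathbb E\,z(X),\qquad k_s(v|w)=\frac{\mathbb E\,f_I(v\mid X^{I\leftarrow w})}{Z(s)}.$$

Conditions 1 and 2 give $k_s\in\mathcal K$. Resampling one coordinate from $\pi_s$ preserves the law of $X$. Hence $\langle\pi_s,a_{k_s}\rangle=1$, and condition 3 gives $\langle\pi_s,b_{k_s}\rangle\le D'$. Since $\pi\le(1+\gamma)\pi_s$, the second inequality of (6) holds for every $s$.

We have $\frac{d}{ds}\pi_s=(\sigma-\langle\sigma,\mathbf 1\rangle\pi_s)/n_s$. Differentiating the product measure one coordinate at a time gives

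$$\frac{d}{ds}\log Z(s)=\ell\Bigl\langle\frac{d\pi_s}{ds},a_{k_s}\Bigr\rangle=\frac{\ell}{n_s}\langle\sigma,a_{k_s}-\mathbf 1\rangle.$$

Since $1\le Z(s)\le R$, the mean value theorem gives an $s$ at which this derivative is at most $(\log R)/\gamma$. At that $s$,

$$\langle\sigma,a_{k_s}-\mathbf 1\rangle\le\frac{2\log R}{\gamma\ell}=\gamma.$$

This proves (6).

*Step 2: all words at once.* Consider the following affine functions of $k$, for $w\in\mathcal W$:

$$\pm(a_k(w)-1)-\gamma,\qquad b_k(w)-(1+\gamma)D'.$$

Every convex combination of them has the form

$$\theta\bigl(\langle\sigma,a_k-\mathbf 1\rangle-\gamma\bigr)+(1-\theta)\bigl(\langle\pi,b_k\rangle-(1+\gamma)D'\bigr),$$

with $\theta\in[0,1]$ and $\sigma,\pi$ as in Step 1. By (6), each combination is nonpositive somewhere on $\mathcal K$. The minimax theorem therefore gives a single $k\in\mathcal K$ with $|a_k(w)-1|\le\gamma$ and $b_k(w)\le(1+\gamma)D'$ for every $w$.

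Set $M(v|w)=k(v|w)/a_k(w)$. Since $(1+\gamma)/(1-\gamma)\le1+3\gamma$, its distortion is at most $D'+3\gamma$. For $w\ne w'$, its likelihood ratios are at most $e^{\rho d(w,w')+3\gamma}$. The claim follows from $d(w,w')\ge\Delta_0$. ∎

**Proof of Theorem 1(b).** Put $\rho=r^{-1}\log(K|\mathcal V|\ell)$. Let $\delta_y(x)$ be the distance from $x$ to $E^{-1}(y)$, taken to be infinite if that set is empty. Define

$$F(x,y)=e^{-\rho\min(\delta_y(x),r)}-e^{-\rho r},\qquad f_i(v|x)=Ke^{-\rho r}+\sum_{y:\,y_i=v}F(x,y).$$

If $F(x,y)>0$, then $y\in E(B(x,r))$. So for each $x$, at most $K$ of these values are nonzero. We check the conditions of Lemma 3.

*Condition 1.* Let $J=\{y:y_i=v,\ F(x,y)>0\}$. Then

$$f_i(v|x)=(K-|J|)e^{-\rho r}+\sum_{y\in J}e^{-\rho\min(\delta_y(x),r)}.$$

Keep $J$ fixed and replace $x$ by $x'$ on the right. Every term is nonnegative and changes by a factor of at most $e^{\rho d(x,x')}$. The new sum equals $Ke^{-\rho r}+\sum_{y\in J}F(x',y)$, which is at most $f_i(v|x')$.

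*Condition 2.* By the choice of $\rho$, we have $z(x)=1/\ell+\sum_yF(x,y)$. This is at most $2K$. It is at least $1$ because $F(x,E(x))=1-e^{-\rho r}\ge1-1/\ell$.

*Condition 3.* If $F(x,y)>0$, then $y$ encodes a text that differs from $x$ in at most $r/\Delta_0$ positions. Thus $c(x,y)\le D_1+r/(\Delta_0\ell)$. The constant terms $Ke^{-\rho r}$ contribute at most $1/\ell\le z(x)/\ell$. So the condition holds with

$$D'=D_1+\frac{r}{\Delta_0\ell}+\frac1\ell.$$

Apply Lemma 3 with $R=2K$. The result follows because $1/\ell\le\gamma$ and $\epsilon^*$ is nonincreasing. ∎

**Proof of Theorem 1(c).** Part (a) gives the upper limit, since $\log\ell\ll r$. It also shows that an optimal encoder has $\log K=O(r)=o(\ell)$, so $\gamma\to0$. Part (b) with $D_1=D_\ell$, together with (1), gives the lower limit. ∎

## Appendix C: Number of Distinct Substitutes

**Proof of Lemma 2.** Put $\gamma=\eta/(12\alpha)$ and $m=18\gamma^{-2}\log(40N^2)$. For a function $\varphi$ of a Poisson point, write $[\varphi]=\frac1m\sum\varphi$. For each $x$, the pairs $(y,s_x)$ form a Poisson process of intensity $mM(y|x)\,ds$.

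*Concentration.* For $x\ne x'$, put $\delta=\epsilon d(x,x')$, so that $|\log s_x-\log s_{x'}|\le\delta$. Consider the functions

$$g(s_x),\quad h(s_x),\quad g(s_x)\mathbf 1_{A_x}(y),\quad\frac{g(s_x)-g(s_{x'})}{\alpha\delta},\quad\frac{h(s_x)-h(s_{x'})}{\delta}.$$

The corresponding means of $[\varphi]$ are $Z$, $1/2$, $ZM(A_x|x)$, $0$ and $0$.

Each function is bounded in absolute value by $g(s_x)+g(s_{x'})$. For the fourth, use $|a-b|\le\max(a,b)\,|\log(a/b)|$. For the fifth, note that $h$ is $1$-Lipschitz in $\log s$ and vanishes unless $g=1$.

Since $\int g^2\le2$, inequality (3) applies with $a=2$ and $v=8m$. There are at most $5N^2$ functions. With probability at least $1-10N^2e^{-m\gamma^2/18}=3/4$, every $[\varphi]$ is within $\gamma$ of its mean.

By (2), outside a further event of probability at most $N\sum_{j\ge0}e^{-m2^j/3}\le1/4$,

$$\sum g(s_x/2^j)\le2mZ\,2^j\qquad\text{for all }x\text{ and }j\ge0.\tag{7}$$

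Fix a realization with all these properties.

*Privacy.* We have $\theta_x=(Z-[g(s_x)])/[h(s_x)]$ and $[h(s_x)]\ge1/3$. Therefore

$$|\theta_x|\le3\gamma\le\tfrac14,\qquad|\theta_x-\theta_{x'}|\le3\gamma\alpha\delta+9\gamma^2\delta\le\tfrac\delta3.$$

In particular, all weights are positive.

For one Poisson point, move $(u,\theta)$ linearly in unit time from $(\log s_x,\theta_x)$ to $(\log s_{x'},\theta_{x'})$. Where $u\ge0$, the logarithm of the weight is $-\alpha u$, which changes at speed at most $\alpha\delta$. Where $u<0$, it is $\log(1+\theta(1-e^u))$, which changes at speed at most

$$\frac{\delta/3+\delta/4}{3/4}<\delta.$$

So each weight changes by a factor of at most $e^{\alpha\delta}$. The total weight is always $mZ$, and hence $Q$ is $\alpha\epsilon$-private.

*Utility.* Since $|\theta_x|\,[h(s_x)]\le\gamma$, we obtain $|Q(A_x|x)-M(A_x|x)|\le2\gamma/Z\le\eta$.

*Range.* Let $\beta=1/\alpha$ and $\tau=(2t/(mZ))^\beta$. A point has probability at most $2s_x^{-\alpha}/(mZ)$ in one run. It therefore appears in $t$ runs with probability at most $g(s_x/\tau)$.

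If $\tau\ge1$, rounding $\tau$ up to a power of two in (7) gives

$$S_Q(t)\le4mZ\tau\le8(mZ)^{1-\beta}t^\beta.$$

If $\tau<1$, then $t<mZ$, and the final bound follows from $S_Q(t)\le t$. To finish, note that $Z^{1-\beta}=(1-\beta)^{-(1-\beta)}\le e^{1/e}<3/2$. ∎

**Proof of Theorem 2.** For (a), take the product mechanism from Theorem 1(a), and let $A_x=\{y:c(x,y)\le D+(\eta\ell)^{-1/2}\}$. Chebyshev's inequality gives $M(A_x|x)\ge1-\eta/4$. Apply Lemma 2 with budget $\epsilon^*(D)$, exponent $\alpha=1/\beta$, tolerance $\eta/2$ and $N=|\mathcal W|^\ell$.

For (b), apply Lemma 1(b) to $Q$ with $A_x=\{y:c(x,y)\le D_\ell\}$ and $r=\epsilon^{-1}\log(t/\lambda)$. Since $\lambda=\Theta(\ell)$, we have $r=(1-o(1))\epsilon^{-1}\log t$, and so $\log\ell\ll r\ll\ell$. The resulting encoder has distortion at most $D_\ell$. By Theorem 1(c),

$$2S_Q(t)+O(\ell)\ \ge\ K_E(r)\ \ge\ e^{(\epsilon^*(D)-o(1))r}=t^{\beta-o(1)}.$$

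The term $O(\ell)=t^{o(1)}$ is negligible because $\beta>0$. ∎

## Appendix D: Analysis of Majority Voting

**Upper bound in Theorem 3.** Take a word mechanism attaining $\kappa^*=\kappa^*(D)$. Its rows have a common support, so its log-likelihood ratios are bounded in absolute value by a constant $B_0$. Let $M$ be its $\ell$-fold product, and define $A_x$ by (5). Put

$$N=|\mathcal W|^\ell,\qquad\Lambda=4\exp\bigl(\kappa^*r+4B_0\sqrt{r/\Delta_0}\bigr).$$

Fix $x'\in B(x,r)$. For $Y\sim M(\cdot|x')$, the variable $\log\frac{M(Y|x')}{M(Y|x)}$ has mean at most $\kappa^*r$ and variance at most $B_0^2r/\Delta_0$. It exceeds $\log(\Lambda/4)$ with probability at most $1/16$.

In Algorithm 1, $E(x')$ has the law of $Y$ conditioned on $A_{x'}$, an event of probability at least $3/4$. The winning score exceeds $4$ with probability at most $e^{-3}$. With $L$ as in Appendix A, it follows that

$$\Pr[E(x')\notin L(x,\Lambda)]\le\tfrac1{12}+e^{-3}<\tfrac14.$$

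Run Algorithm 1 independently $n=\lceil8\log(4N^2)\rceil$ times. Let $Q$ use one of the $n$ encoders chosen uniformly, and let the list for $x$ be the union of the $n$ lists $L(x,\Lambda)$.

By Hoeffding's inequality, the majority condition fails for some pair $x,x'$ with probability at most $N^2e^{-n/8}\le1/4$. By (2), all lists have size at most $2n\Lambda+\log(4N)$ with probability at least $3/4$. Hence

$$\log K^{\rm vote}\le\kappa^*r+O(\sqrt r+\log\ell).\qquad∎$$

**Lower bound in Theorem 3.** We may assume $\kappa^*>0$. Fix $0<\kappa<\kappa^*$ and $0<\zeta<1$. Consider optimal schemes $(Q,L)$ of size $K$. The upper bound gives $\log K=O(r)$.

*Step 1: a dual witness.* For $0<u<1$ and distributions $P,P'$, define

$$H_u(P,P')=\frac{1-\sum_vP(v)^{1-u}P'(v)^u}{u}.$$

This function is continuous and jointly convex, and it increases to $\mathrm{KL}(P\|P')$ as $u\downarrow0$.

Write $M_w=M(\cdot|w)$. Since $\kappa<\kappa^*$, every word mechanism makes one of the functions

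$$\sum_vM_w(v)c(w,v)-D,\qquad H_u(M_w,M_{w'})-\kappa\, d(w,w')\quad(w\ne w')$$

positive for all small $u$. By compactness, one value of $u$ works for all mechanisms. The minimax theorem then gives a convex combination of these functions that is positive everywhere. By compactness again, we may perturb its coefficients so that all are strictly positive.

Normalizing the two groups of coefficients gives a distribution $\pi>0$ and weights $\nu(w,w')>0$ with $\sum\nu(w,w')d(w,w')=1$. They satisfy, for every word mechanism $M$,

$$\sum_{w,v}\pi(w)M_w(v)c(w,v)\le D\quad\Longrightarrow\quad\sum_{w\ne w'}\nu(w,w')H_u(M_w,M_{w'})>\kappa.\tag{8}$$

*Step 2: a random attack.* Draw $X_0\sim\pi^{\otimes\ell}$ and $Y\sim Q(\cdot|X_0)$. Given $X_0$, let its words evolve independently of each other and of $Y$, as continuous-time Markov chains with rates $q(w,w')=\nu(w,w')/\pi(w)$. Denote the text at time $s$ by $X_s$. Write $\pi_s$ for the law of one word, and also for its product measures. Run until time $T=(1-\zeta)r/\ell=o(1)$.

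The distance $d(X_0,X_T)$ has mean $(1-\zeta+o(1))r$ and variance $O(r)$. It is therefore at most $r$ with probability $1-o(1)$. The majority condition gives $\Pr[Y\in L(X_T)]\ge1/3$ for large $\ell$.

Put $p=1/(1-u)$ and define

$$Q_s(y|x)=\Pr[Y=y\mid X_s=x],\qquad\Phi(s)=\sum_{x,y}\pi_s(x)Q_s(y|x)^p.$$

Then $\Phi(0)\le1$, and Hölder's inequality gives

$$\Phi(T)\ge3^{-p}K^{1-p}.\tag{9}$$

*Step 3: the derivative of $\Phi$.* Both $\pi_s(x)$ and $\pi_s(x)Q_s(y|x)$ satisfy the forward equation of the chain. Differentiating gives

$$-\Phi'(s)=p\sum_{x\to x'}\pi_s(x)\,q(x,x')\sum_y\psi\bigl(Q_s(y|x)^p,Q_s(y|x')^p\bigr).$$

Here $x\to x'$ ranges over single-word changes, $q(x,x')$ is the rate of that change, and

$$\psi(a,b)=(1-u)a+ub-a^{1-u}b^u\ \ge0.$$

In particular, $\Phi$ is nonincreasing. Define

$$k_s(v|w)=\frac1{\ell\,\Phi(s)}\sum_i\sum_{x_{-i}}\pi_s(x_{-i})\sum_{y:\,y_i=v}Q_s(y\mid x^{i\leftarrow w})^p.$$

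The function $\psi$ is convex and positively homogeneous, hence subadditive. Therefore

$$-\frac{\Phi'(s)}{\Phi(s)}\ge p\ell\sum_{w\ne w'}\pi_s(w)q(w,w')\sum_v\psi\bigl(k_s(v|w),k_s(v|w')\bigr).\tag{10}$$

*Step 4: passing to one word.* Let $\mu_s(x,y)=\pi_s(x)Q_s(y|x)^p/\Phi(s)$. Under $\mu_s$, the pair of words at a uniform position has law $\pi_s(w)k_s(v|w)$. By (9), the density of $\mu_s$ with respect to the law of $(X_s,Y)$ is at most $1/\Phi(T)=e^{o(\ell)}$.

Fix $\xi>0$. Under the law of $(X_s,Y)$, Hoeffding's inequality bounds the probability of each of the following events by $e^{-\Omega(\ell)}$, uniformly in $s\le T$:

- some word frequency in $X_s$ differs from its value under $\pi$ by more than $\xi$;
- $c(X_s,Y)>D+\xi$.

For the second event, use $c(X_0,Y)\le D_\ell$ and the fact that each word changes independently with probability $O(T)$. By the density bound, both events also have vanishing probability under $\mu_s$.

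Moreover, $\pi_s\to\pi>0$ uniformly in $s\le T$. So the matrices $k_s$ are bounded, and every limit point of them, as $\ell\to\infty$ with $s\le T$, is a word mechanism satisfying the hypothesis of (8). For such a limit $M$, the double sum in (10) tends to $u\sum\nu(w,w')H_u(M_w,M_{w'})>u\kappa$. It follows that, for all large $\ell$ and all $s\le T$,

$$-\Phi'(s)/\Phi(s)\ge pu\kappa\ell=(p-1)\kappa\ell.$$

Integrating over $[0,T]$ and using (9) gives

$$\log K\ge(1-\zeta)\kappa r-\frac{\log3}{u}.$$

Divide by $r$ and let $\ell\to\infty$. Then let $\zeta\downarrow0$ and $\kappa\uparrow\kappa^*$. ∎
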